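\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Sp}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\eps}{\varepsilon}

\title{Deep Networks on Manifolds beyond the Intrinsic Dimension: Mixed Smoothness and Non-Commutative Hyperbolic Crosses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a $d$-dimensional manifold, constant-depth networks need about $\eps^{-d/(k-s)}$ parameters to approximate a function of smoothness $k$ together with $s$ derivatives. On the cube, mixed smoothness removes $d$ from this exponent, but the theory relies on commuting coordinate derivatives. We develop it for non-commuting and possibly degenerate vector fields on a compact manifold. For a general polytope of mixed derivatives, orders $s<k$ in an explicit arithmetic progression, and all $1\le p\le\infty$, the optimal size of a constant-depth network is, up to a factor $\eps^{\pm\eta}$ with $\eta$ arbitrarily small, the largest volume in an explicit family of Riemannian metrics. The upper bound uses weights bounded by one, and the lower bound allows arbitrary weights. Consequently, every compact manifold carries Korobov spaces with the optimal exponent $1/(k-s)$, independent of its dimension. On spheres this holds for all integer orders and applies to Schr\"odinger equations with Korobov data, while one hidden layer still suffers from the curse of dimensionality. The main new tool is a hyperbolic cross decomposition in which the scale of each frequency is selected by a linear program.
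\end{abstract}

\section{Introduction}
Neural networks are widely used to represent solutions of partial differential equations (PDEs) on curved domains. Approximation theory explains part of their appeal: on a $d$-dimensional submanifold of $\R^D$, functions of smoothness $k$ can be approximated at a rate governed by $k/d$ rather than $k/D$ \cite{CJLZ,SH,NL}. Zhou and Shi \cite{ZS} extended this principle to derivatives. They showed that constant-depth networks with bounded weights and $O(\eps^{-d/(k-s)})$ parameters reach accuracy $\eps$ in $W^s_p$, and gave a nearly matching lower bound for $p=\infty$. Convolutional versions appear in \cite{ZS2}. These results remove the ambient dimension from the exponent, but the intrinsic dimension remains. For rotation groups, configuration spaces and high-dimensional spheres, it is itself large.

On the cube, the classical remedy is dominating mixed smoothness. If a function has $k$ derivatives in every variable simultaneously, its significant frequencies lie in a hyperbolic cross, and the dimension enters the rate only through logarithms \cite{DTU}. Networks inherit these rates \cite{MD,Su}; see \cite{YF} for recent bounds and further references. Zhou and Shi ask for a counterpart on manifolds and for concrete functions having such smoothness. They also leave open the lower bound on manifolds for $p<\infty$.

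Mixed smoothness is not preserved by changes of coordinates, so it cannot be transported by an arbitrary atlas. The preferred directions must be given by vector fields. These seldom commute, and topology may force them to become linearly dependent. There is then no joint spectrum from which to cut a hyperbolic cross. Moreover, two effects compete. Bounds on $Z_1Z_2f$ and $Z_2Z_1f$ give extra smoothness along $[Z_1,Z_2]$, whereas the set where the fields degenerate needs extra resolution.

We determine the outcome of this competition. To each choice of scales for the vector fields we attach a Riemannian metric and a cost. The optimal network size, up to an arbitrarily small power, is the largest volume among the metrics of cost at most $\eps^{-1/(k-s)}$. For suitable Korobov spaces, which exist on every compact manifold, this volume is $\eps^{-1/(k-s)+o(1)}$. Other fields with the same number of derivatives give different exponents. The lower bound holds for every $p$, which in the isotropic case settles the $L_p$ problem of \cite{ZS}.

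The geometry we use goes back to Nagel, Stein and Wainger \cite{NSW}, and to Street \cite{St1} for several parameters. The closest analytic work is Street's theory of multi-parameter Sobolev spaces \cite{St2,St3}. It treats general systems at orders near zero, and arbitrary orders under additional hypotheses on the vector fields. Nagel, Ricci, Stein and Wainger \cite{NRSW} decompose frequency space according to the dominant terms of several norms. Our decomposition differs in that it depends on the target smoothness, through a linear program. This allows high orders without any commutation assumption between different parameters. To our knowledge, the resulting rates are new even for linear approximation.

Section~\ref{s:pre} defines the spaces and the networks. Section~\ref{s:main} states the results, Section~\ref{s:ex} gives examples on the sphere, and Section~\ref{s:disc} discusses limitations. The proofs are in Section~\ref{s:proof}, with two geometric lemmas in the Appendix.

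\section{Preliminaries}\label{s:pre}
Let $\M\subset\R^D$ be a smooth, compact, connected $d$-dimensional manifold without boundary, with volume measure $\mu$. Fix smooth real vector fields $X_1,\dots,X_q$ on $\M$, with \emph{degrees} $\nu_1,\dots,\nu_q\in\N_0^m\setminus\{0\}$. We assume that
\begin{enumerate}
\item[(H1)] $X_1,\dots,X_q$ span the tangent space at every point;
\item[(H2)] $[X_i,X_l]=\sum_{n:\,\nu_n\le\nu_i+\nu_l}c_{il}^nX_n$ with $c_{il}^n\in C^\infty(\M)$, the inequality being componentwise.
\end{enumerate}
These are standard hypotheses of multi-parameter Carnot--Carath\'eodory geometry. In the main example the $X_i$ are iterated commutators of fields $Z_1,\dots,Z_m$, and $\nu_i$ counts the occurrences of each letter. Both hypotheses can be met in this way whenever the $Z_l$ are real analytic and bracket generating (Section~\ref{s:kor}).

\subsection{Functions of Mixed Smoothness on Manifolds}
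Let $A\subset[0,\infty)^m$ be a convex polytope with rational vertices and nonempty interior, such that $0\le\alpha'\le\alpha\in A$ implies $\alpha'\in A$. For a word $w=(i_1,\dots,i_n)$, write $X_w=X_{i_1}\cdots X_{i_n}$, $|w|=n$ and $\deg w=\nu_{i_1}+\dots+\nu_{i_n}$. The space $\X^k_p$ consists of the functions with finite norm
\[
\|f\|_{k,p}=\sum_{\deg w\in kA}\|X_wf\|_{L_p(\mu)},
\]
where derivatives are distributional and the empty word is included. If $m=1$, $A=[0,1]$ and all $\nu_i=1$, this is the usual space $W^k_p(\M)$. We call this the \emph{isotropic case}. Simplices $A$ describe anisotropic smoothness. Our concern is with polytopes such as the cube, which describe mixed smoothness.

An order $k\ge0$ is \emph{admissible} if $kP$ has integer vertices, where
\[
P=\Big\{t\in[0,\infty)^q:\ \sum_it_i\nu_i\in A\Big\}.
\]
Since $P$ is a rational polytope, all multiples of some integer $k_0\ge1$ are admissible. In the isotropic case $k_0=1$.

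For $y\in[0,\infty)^m$, put $|y|=\sum_ly_l$ and $h(y)=\max_{\alpha\in A}\alpha\cdot y$, so that $h(y)\asymp|y|$. To a \emph{scale} $j\in\N_0^m$ we attach the \emph{cost} $2^{h(j)}$ and the fields
\[
Y_i=2^{-\nu_i\cdot j}X_i,
\]
whose dependence on $j$ is suppressed. Let $\mathsf g_j$ be the Riemannian metric with dual metric $\xi\mapsto\sum_i\xi(Y_i)^2$. By the Cauchy--Binet formula, its volume is
\begin{equation}\label{e:vol}
\Vol_j=\int_\M\Big(\sum_{i_1<\dots<i_d}\det(Y_{i_1},\dots,Y_{i_d})^2\Big)^{-1/2}d\mu .
\end{equation}
Our results are expressed through
\[
V(\Lambda)=\max\{\Vol_j:\ 2^{h(j)}\le\Lambda\},\qquad\Lambda\ge1 .
\]
We have $\mathsf g_j\le2^{C|j-j'|}\mathsf g_{j'}$. Taking $j'=0$ and $j'=\lfloor j/(1+t)\rfloor$ gives
\begin{equation}\label{e:V}
1\lesssim V(\Lambda)\lesssim\Lambda^C,\qquad V(\Lambda^{1+t})\lesssim\Lambda^{Ct}V(\Lambda)\quad(t\ge0).
\end{equation}

\subsection{Neural Networks}
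Fix an integer $\kappa\ge2$ and the activation $\sigma(t)=t_+^\kappa$. As in \cite{ZS}, a network with $L$ hidden layers is a function
\[
x\mapsto W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_0x-b_1)\cdots-b_L\big)\in\R,\qquad x\in\R^D.
\]
For $S\ge2$, let $\F(L,S,B)$ be the set of networks with at most $L$ hidden layers and at most $S$ nonzero parameters, all of absolute value at most $B$.

Constants implicit in $\lesssim$ may depend on all fixed data, including $\M$, the fields, the orders and the small parameter $\eta$ below. They never depend on $f$, $j$, $\Lambda$, $\eps$ or $S$. Constants written in exponents do not depend on $\eta$.

\section{Main Results}\label{s:main}
\noindent\textbf{Upper bound.} A single network approximates all lower-order derivatives, each at its own rate.

\begin{theorem}\label{t:up}
Let $k>0$ be admissible, $1\le p\le\infty$ and $\eta>0$. There are constants $L,C$ such that for every $\Lambda\ge2$ and every $f$ with $\|f\|_{k,p}\le1$, some $g\in\F\big(L,C\Lambda^\eta V(\Lambda),1\big)$ satisfies
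\[
\|f-g\|_{s,p}\le C\Lambda^{-(k-s)}\qquad\text{for all }0\le s<k .
\]
In particular, $O\big(\eps^{-\eta}V(\eps^{-1/(k-s)})\big)$ parameters suffice for accuracy $\eps$ in $\X^s_p$, for every $\eta>0$.
\end{theorem}

The core of the proof is the following hyperbolic cross decomposition. It splits $f$ into pieces that are smooth for the metrics $\mathsf g_j$ and that decay with the cost of $j$.

\begin{theorem}\label{t:dec}
There is $C_0\ge1$, depending only on $A$ and the degrees, with the following property. For $0<\eta<1/(4C_0)$ there are linear operators $T_j:L_1(\M)\to C^\infty(\M)$, $j\in\N_0^m$, such that $f=\sum_jT_jf$ as distributions and
\begin{equation}\label{e:dec}
\|Y_wT_jf\|_p\lesssim2^{\eta|w||j|}\,2^{-k(1-C_0\eta)h(j)}\,\|f\|_{k,p}
\end{equation}
for every admissible $k$, every word $w$ and every $1\le p\le\infty$.
\end{theorem}

\noindent\textbf{Lower bound.} The same volume bounds the size from below, without any restriction on the weights.

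\begin{theorem}\label{t:low}
Let $0\le s<k$ be admissible, $1\le p\le\infty$, $\eta>0$ and $L\in\N$. Suppose that $0<\eps<1$ and that every $f$ with $\|f\|_{k,p}\le1$ admits $g\in\F(L,S,\infty)$ with $\|f-g\|_{s,p}\le\eps$. Then
\[
S\gtrsim\eps^{\eta}\,V(\eps^{-1/(k-s)}).
\]
In the isotropic case, $S\log S\gtrsim\eps^{-d/(k-s)}$.
\end{theorem}

\begin{remark}\label{r:ext}
Let $0\le s<k$ be admissible and $0<\gamma<1$. For the unit ball of the real interpolation space $(\X^s_p,\X^k_p)_{\gamma,\infty}$, with error measured in $\X^s_p$, both size bounds hold with $k-s$ replaced by $\gamma(k-s)$. With $s=0$ this covers mixed Nikol'skii--Besov classes of every real order. Both size bounds also hold for the least dimension of a linear space achieving accuracy $\eps$, that is, for Kolmogorov widths.
\end{remark}

\noindent\textbf{Korobov spaces.} Given $d$ vector fields $Z_1,\dots,Z_d$ on $\M$ and an integer $k$, define $\K^k_p$ by the norm $\sum_w\|Z_wf\|_p$. Here $w$ runs over the words in which each letter occurs at most $k$ times. For the coordinate fields on a torus, this is the classical space of dominating mixed smoothness.

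\begin{corollary}\label{c:kor}
Suppose that $Z_1,\dots,Z_d$ are bracket generating and real analytic for some analytic structure on $\M$, and that $|\det(Z_1,\dots,Z_d)|^{-\gamma}$ is integrable for all $0<\gamma<1$. Then there is an integer $k_0\ge1$ such that the following holds for all multiples $0\le s<k$ of $k_0$, all $1\le p\le\infty$ and all $\eta>0$. To approximate the unit ball of $\K^k_p$ within $\eps$ in $\K^s_p$,
\[
O\big(\eps^{-\frac1{k-s}-\eta}\big)
\]
parameters suffice, with constant depth and weights bounded by one. At any fixed depth, $\Omega(\eps^{-\frac1{k-s}+\eta})$ parameters are necessary. Such fields exist on every $\M$.
\end{corollary}

Every analytic frame satisfies these hypotheses, for example any basis of the Lie algebra of a compact Lie group.

\section{Examples on the Sphere}\label{s:ex}
On $\Sp^d=\{(x_0,\dots,x_d):|x|=1\}$, let $D_{ab}=x_a\partial_b-x_b\partial_a$. We write $\K^k_p(\Sp^d)$ for the Korobov space of the adjacent rotations $Z_i=D_{i-1,i}$, $1\le i\le d$. Put $Q_i=x_0^2+\dots+x_{i-1}^2$. Since $Z_lQ_i=0$ for $l\ne i$, this space contains $\Phi(Q_1,\dots,Q_d)$ whenever $\Phi$ has continuous mixed derivatives of order up to $k$ in each variable. For the same reason,
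\begin{equation}\label{e:cos}
\|\cos(\ell Q_i)\|_{\K^k_p}\lesssim\ell^k\qquad(\ell\ge1).
\end{equation}
The space therefore has no isotropic smoothness beyond order $k$, and the isotropic theory gives only the size $\eps^{-d/(k-s)}$.

\begin{corollary}\label{c:sph}
\begin{enumerate}[(i)]
\item Corollary~\ref{c:kor} holds for $\K^k_p(\Sp^d)$ with $k_0=1$. Moreover, $\K^s_p(\Sp^d)\hookrightarrow W^s_p(\Sp^d)$.
\item Let $U\in\K^k_\infty(\Sp^d)$ and $F\in\K^k_2(\Sp^d)$. Every $H^1$ solution of $-\Delta u+Uu=F$ lies in $\K^k_2(\Sp^d)$. Hence, for integers $0\le s<k$, it is approximated within $\eps$ in $H^s(\Sp^d)$ using $O(\eps^{-1/(k-s)-\eta})$ parameters.
\item Let $d\ge2$. For the Korobov spaces of the fields $D_{01},\dots,D_{0d}$, all even orders are admissible and $V(\Lambda)=\Lambda^{2-2/d+o(1)}$.
\end{enumerate}
\end{corollary}

Parts (i) and (iii) involve the same number of rotations and the same number of derivatives. The exponents differ because the fields degenerate differently. Our last result shows that depth is essential for the rate in (i).

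\begin{theorem}\label{t:shallow}
Let $d\ge5$ and $k\ge1$. Suppose that every function in the unit ball of $\K^k_2(\Sp^d)$ is within $\eps<1$ in $L_2$ of a sum of $N\ge1$ ridge functions $G_i(a_i\cdot x)\in L_2(\Sp^d)$. Then
\[
N\gtrsim\eps^{-\lfloor(d-3)/2\rfloor/k}.
\]
This applies to one hidden layer with any locally bounded measurable activation and any weights.
\end{theorem}

\section{Discussion}\label{s:disc}
The intrinsic dimension governs the approximation rate for isotropic smoothness. For mixed smoothness it is replaced by the growth exponent of $V$, which can be computed from \eqref{e:vol} and need not be an integer.

The results have three limitations. First, they determine the power of $\eps$ but not the logarithmic factors, and the constants and the depth depend on $d$ and $\eta$. Second, when $k_0>1$, the rate for a non-admissible integer order is only bracketed by those of the neighboring admissible orders. Remark~\ref{r:ext} gives all real orders for the interpolation spaces, but we do not prove that the intermediate Sobolev spaces embed in them. Third, the lower bound concerns fixed depth. On the cube, growing depth is known to give faster rates \cite{YF}.

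\section{Proof of Main Results}\label{s:proof}
A family of functions or vector fields is \emph{uniform} if its derivatives of each order are bounded independently of the scale $j$ and of any base point. Derivatives on $\M$ refer to a fixed finite atlas.

\subsection{Upper Bounds}
\textbf{Outline.} We give each $X_i$, commutators included, its own frequency variable $\xi_i$. A frequency is resolved at scale $j$ if $|\xi_i|\le2^{\nu_i\cdot j}$ for all $i$. In general there is no smallest such scale, so we choose the cheapest. Linear programming duality then supplies a monomial $\xi^\tau$, with $\tau\in kP$, as large as the $k$-th power of that cost. Dividing by this monomial gives the decay in \eqref{e:dec}. A small increase of all degrees makes the errors caused by non-commutativity small enough to remove by iteration. Finally, each piece is approximated in about $\Vol_j$ charts whose inverses are computed by small networks.

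\subsubsection{A Partition of Frequency Space}
Put $\nu_i'=\nu_i+\eta(1,\dots,1)$. Choose $C_0\ge1$ such that $|t||y|\le C_0h(y)$ for all $t\in P$ and $y\ge0$.

\begin{lemma}\label{l:part}
There are real Schwartz functions $\psi_j$ on $\R^q$, whose Fourier transforms are nonnegative and form a bounded subset of $C_c^\infty(\R^q)$, such that
\begin{equation}\label{e:pou}
\sum_j\widehat\psi_j\big(2^{-\nu_1'\cdot j}\xi_1,\dots,2^{-\nu_q'\cdot j}\xi_q\big)=1 .
\end{equation}
For each admissible $k$ there are sets $\mathcal T_j\subset\N_0^q$ of vertices of $kP$ such that
\begin{equation}\label{e:ell}
\sum_{\tau\in\mathcal T_j}\zeta^{2\tau}\gtrsim1\ \text{ on }\operatorname{supp}\widehat\psi_j,
\qquad
2^{-\sum_i\tau_i\nu_i\cdot j}\lesssim2^{-k(1-C_0\eta)h(j)}\ \text{ for }\tau\in\mathcal T_j .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the cheapest scale.} For $b\in[-\infty,\infty)^q$, let $y[b]$ minimize $(h(y),y_1,\dots,y_m)$ lexicographically, subject to $y\ge0$ and $\nu_i'\cdot y\ge b_i$ for all $i$. We use two properties.

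(a) The map $b\mapsto y[b]$ is Lipschitz on $\R^q$. Indeed, each successive minimum is the value of a linear program with a fixed matrix, whose right-hand side is linear in $b$ and the previous minima. By duality, this value is a maximum of finitely many linear functions of the right-hand side.

(b) If $y[b]$ is feasible for $b'$, and $b_i'=b_i$ for all constraints active at $y[b]$, then $y[b']=y[b]$. Otherwise a short step from $y[b]$ toward $y[b']$ would be feasible for $b$ and, by convexity of $h$, lexicographically better.

Let $y(\xi)=y[(\log_2|\xi_i|)_i]$ and $\|\xi\|_y=\max_i2^{-\nu_i'\cdot y}|\xi_i|$, so that $\|\xi\|_{y(\xi)}\le1$. We claim that, for some $c>0$,
\begin{equation}\label{e:slow}
\|\xi'-\xi\|_{y(\xi)}\le c\quad\Longrightarrow\quad|y(\xi')-y(\xi)|\le1 .
\end{equation}
Write $y=y(\xi)$ and set
\[
b_i=\max\{\log_2|\xi_i|,\ \nu_i'\cdot y-1\},\qquad b_i'=\max\{\log_2|\xi_i'|,\ \nu_i'\cdot y-1\}.
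\]
By (b), $y[b]=y$. Also $|b_i-b_i'|\le3c$, so $|y[b']-y|\lesssim c$ by (a). For small $c$, every constraint with $b_i'=\nu_i'\cdot y-1$ is therefore inactive at $y[b']$. Now (b) gives $y(\xi')=y[b']$. This proves \eqref{e:slow}, and also the continuity of $y(\cdot)$.

\emph{Step 2: the partition.} The sets $\Omega_j=\{\xi:\lfloor y(\xi)\rfloor=j\}$ partition $\R^q$. Take an even bump function $\varphi\ge0$ that is positive at $0$ and supported in $[-c/2,c/2]^q$. Let $\varphi_j$ be its $L_1$-normalized dilate by the factors $2^{\nu_i'\cdot j}$, and put $\chi_j=\mathbf 1_{\Omega_j}*\varphi_j$.

By \eqref{e:slow}, $|y(\xi)-j|\le m+1$ on $\operatorname{supp}\chi_j$. Thus the supports overlap boundedly, and overlapping terms have comparable dilations. Moreover,
\[
\sum_j\chi_j(\xi)=\int\varphi_{\lfloor y(\xi')\rfloor}(\xi-\xi')\,d\xi'\gtrsim1,
\]
as follows from \eqref{e:slow} by integrating over a small $\|\cdot\|_{y(\xi)}$-ball around $\xi$. Define $\widehat\psi_j(\zeta)=\chi_j(\xi)/\sum_{j'}\chi_{j'}(\xi)$, where $\xi_i=2^{\nu_i'\cdot j}\zeta_i$. These functions are even and bounded in $C_c^\infty$, and they satisfy \eqref{e:pou}.

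\emph{Step 3: the monomials.} Let $\zeta\in\operatorname{supp}\widehat\psi_j$, with $\xi$ as above, and let $y=y(\xi)$. The optimality conditions give $\alpha\in A$ with $\alpha\cdot y=h(y)$ and
\[
\alpha=\sum_it_i'\nu_i'+\beta,\qquad t'\ge0,\quad\beta\ge0,\quad\beta\cdot y=0,
\]
where $t'$ is supported on active constraints. Since $A$ is downward closed, $t'\in P$. Also
\[
\sum_it_i'\nu_i\cdot y=h(y)-\eta|t'||y|\ge(1-C_0\eta)h(y).
\]
Maximize $t\mapsto\sum_it_i\nu_i\cdot y$ over the face $\{t\in P:\operatorname{supp}t\subset\operatorname{supp}t'\}$. This gives a vertex $t$ of $P$ satisfying the same lower bound. For $i\in\operatorname{supp}t$ we have $|\xi_i|=2^{\nu_i'\cdot y}$, and hence $|\zeta_i|\asymp1$. Since $|y-j|\le m+1$, the integer vector $\tau=kt$ satisfies $|\zeta^\tau|\gtrsim1$ and the second bound in \eqref{e:ell}. Let $\mathcal T_j$ consist of all $\tau$ obtained in this way.
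\end{proof}

\subsubsection{Decomposition on the Manifold}
\begin{proof}[Proof of Theorem~\ref{t:dec}]
Put $E(u,x)=\exp(\sum_iu_iY_i)x$ and $F(u,x)=f(E(u,x))$, where $|u|\le r_0$ as in Lemma~\ref{l:flow}. The Jacobians of $E(u,\cdot)$ are bounded above and below, so $\|F(u,\cdot)\|_p\lesssim\|f\|_p$. With the matrices $H,K$ of that lemma,
\begin{equation}\label{e:lift}
(Y_if)\circ E=\widetilde Y_iF,\quad\widetilde Y_i=\sum_l(K^{-1}H)_{li}\partial_{u_l},
\qquad Y_i^{(x)}F=\sum_l(K^{-1})_{li}\partial_{u_l}F .
\end{equation}
Here $Y_i^{(x)}$ acts in the variable $x$. These identities hold in the sense of distributions, which justifies the integrations by parts below.

Fix $\theta\in C_c^\infty(\{|u|<r_0/2\})$ equal to one near $0$. Set $\hbar=2^{-\eta|j|}$ and
\[
S_j[\psi]f(x)=\int_{\R^q}F(\hbar t,x)\,\theta(\hbar t)\,\psi(t)\,dt .
\]
By Minkowski's inequality, $\|S_j[\psi]f\|_p\lesssim\|\psi\|_1\|f\|_p$.

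\emph{Step 1: reconstruction.} Put $z_i=2^{-\nu_i'\cdot j}t_i$. Then $F(\hbar t,x)=f(e^{z\cdot X}x)$, which does not depend on $j$. Write $\psi_j(t)\,dt=k_j(z)\,dz$. By \eqref{e:pou}, $\sum_jk_j=\delta_0$. On the support of $1-\theta(\hbar t)$ we have $|t|\gtrsim2^{\eta|j|}$. Hence every $z$-derivative of $(1-\theta(\hbar t))k_j(z)$ is $O(2^{-N|j|})$ for every $N$. It follows that
\[
R=\delta_0-\sum_j\theta(\hbar t)k_j=\sum_j(1-\theta(\hbar t))k_j
\]
is smooth, and the first expression shows that it is supported in $|z|\le r_0/2$.

Let $T_j=S_j[\psi_j]$, except that we add to $T_0$ the operator $f\mapsto\int f(e^{z\cdot X}x)R(z)\,dz$. The pairing of $f\circ e^{z\cdot X}$ with a test function is smooth in $z$, so $\sum_jT_jf=f$ as distributions. The added operator satisfies \eqref{e:dec}, by \eqref{e:lift} with $j=0$ and integration by parts.

\emph{Step 2: an expansion rule.} Call a Schwartz function $\psi$, depending on $j$, \emph{adapted} if its seminorms are bounded independently of $j$ and $\operatorname{supp}\widehat\psi\subset\operatorname{supp}\widehat\psi_j$. Differentiation and multiplication by monomials preserve this property. Call an operator \emph{basic} if it is a sum of boundedly many terms $a(x)S_j[\psi]$ with $|a|\lesssim1$ and $\psi$ adapted. We write $O(\hbar^N)$ for an operator whose norm on $L_p$ is $\lesssim\hbar^N$.

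Let $c(u,x)$ be uniform and $\psi$ adapted. We claim that, for every $N$, the operator
\begin{equation}\label{e:rule}
f\mapsto\int c(\hbar t,x)\,\hbar^{|\beta|}(\partial_u^\beta F)(\hbar t,x)\,\theta(\hbar t)\psi(t)\,dt
\end{equation}
is basic up to $O(\hbar^N)$. If $c(0,x)\equiv0$, it is $\hbar$ times a basic operator, up to $O(\hbar^N)$.

To see this, note that $\hbar^{|\beta|}(\partial_u^\beta F)(\hbar t,x)=\partial_t^\beta[F(\hbar t,x)]$, and integrate by parts. Terms in which $\theta$ is differentiated are $O(\hbar^N)$. In the other terms, expand $c$ and its derivatives at $u=0$ to order $N$. The remainders are $O(\hbar^N)$, and each Taylor term is a basic operator times a power of $\hbar$. The only term without a positive power has coefficient $\pm c(0,x)$.

\emph{Step 3: division.} For $\tau\in\N_0^q$, write $Y^\tau=Y_1^{\tau_1}\cdots Y_q^{\tau_q}$. We show that every basic operator $\mathcal Q$ satisfies
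\begin{equation}\label{e:basic}
\|\mathcal Qf\|_p\lesssim\sum_{\tau\in\mathcal T_j}\|Y^\tau f\|_p+\hbar^N\|f\|_p\qquad\text{for every }N .
\end{equation}
Let $\psi$ be adapted. By \eqref{e:ell}, $\psi=\sum_{\tau\in\mathcal T_j}\partial^\tau\phi_\tau$, where the functions defined by
\[
\widehat\phi_\tau=(-i)^{|\tau|}\zeta^\tau\widehat\psi\Big/\sum_{\tau'\in\mathcal T_j}\zeta^{2\tau'}
\]
are adapted. Integrating by parts, we get
\[
S_j[\psi]f=\sum_{\tau}(-\hbar)^{|\tau|}\int(\partial_u^\tau F)(\hbar t,x)\,\theta(\hbar t)\phi_\tau(t)\,dt+O(\hbar^N)f .
\]
Since $\widetilde Y_i=\partial_{u_i}$ at $u=0$, we have $\partial_u^\tau=\widetilde Y^\tau+\sum_{|\beta|\le|\tau|}c_\beta\partial_u^\beta$, with $c_\beta$ uniform and $c_\beta(0,x)=0$ when $|\beta|=|\tau|$. By \eqref{e:lift}, the term $\widetilde Y^\tau$ contributes $(-\hbar)^{|\tau|}S_j[\phi_\tau](Y^\tau f)$. Each remaining term has the form \eqref{e:rule}, either with a spare factor $\hbar$ or with a coefficient vanishing at $u=0$. Therefore
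\[
\|\mathcal Qf\|_p\lesssim\sum_\tau\|Y^\tau f\|_p+\hbar\|\mathcal Q'f\|_p+\hbar^N\|f\|_p
\]
for another basic operator $\mathcal Q'$. Iterating $N$ times proves \eqref{e:basic}.

\emph{Step 4: conclusion.} By \eqref{e:lift}, $Y_w^{(x)}F=\sum_{|\beta|\le|w|}c_\beta\partial_u^\beta F$ with uniform coefficients. By Step 2, $\hbar^{|w|}Y_wS_j[\psi_j]$ is basic up to $O(\hbar^N)$, so it obeys \eqref{e:basic}. Now $Y^\tau=2^{-\sum_i\tau_i\nu_i\cdot j}X^\tau$, and $X^\tau$ has degree in $kA$. Apply \eqref{e:ell}, and choose $N$ so that $\hbar^N\le2^{-kh(j)}$ for all $j$. This gives \eqref{e:dec}. The case $k=0$ and (H1) show that $T_jf$ is smooth.
\end{proof}

\subsubsection{Construction of the Network}
\begin{proof}[Proof of Theorem~\ref{t:up}]
Only finitely many words have degree in $kA$, so only finitely many orders $s<k$ need to be considered. It suffices, for small $\eta$, to obtain error $\lesssim\Lambda^{-(k-s)+C\eta}$ with $\lesssim\Lambda^{C\eta}V(\Lambda)$ parameters. We may then replace $\Lambda$ by $\Lambda^{1+C'\eta}$, use \eqref{e:V}, and rename $\eta$.

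\emph{Step 1: truncation.} If $\deg w\in sA$, then $X_w=2^{\deg w\cdot j}Y_w$ and $\deg w\cdot j\le sh(j)$. Theorem~\ref{t:dec} gives
\[
\sum_{2^{h(j)}>\Lambda}\|T_jf\|_{s,p}\lesssim\Lambda^{-(k-s)+C\eta}.
\]
For each remaining scale, write $T_jf=\sum_a\omega_aT_jf$, using the partition of unity in Lemma~\ref{l:chart}. This produces $O((\log\Lambda)^mV(\Lambda))$ pieces in total.

\emph{Step 2: one piece.} Let $\vartheta=\Lambda^{C_1\eta}$, with $C_1$ chosen so that $\vartheta\ge2^{\eta|j|}$ for all remaining scales. Take the chart $\Psi$ of Lemma~\ref{l:chart} at the center $x_a$, and let $u=(\omega_aT_jf)\circ\Psi$, extended by zero to $\R^d$. The coordinate derivatives are uniform combinations of the $Y_i$, and the Jacobian of $\Psi$ is $\asymp\lambda_1\cdots\lambda_d\gtrsim\Lambda^{-C}$. By \eqref{e:dec} and the Sobolev embedding,
\[
\|u\|_{C^N}\lesssim\Lambda^C\vartheta^{N+d+1}\qquad\text{for every }N .
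\]
Throughout this step the exponents $C$ do not depend on $N$.

Let $\Theta_l:\R^d\to\R^d$ replace the coordinate $y_l$ by $(y_l-G_l(y_1,\dots,y_{l-1}))/\lambda_l$. Then $\Theta=\Theta_d\circ\dots\circ\Theta_1$ inverts the triangular map \eqref{e:tri} on all of $\R^d$. Let $\chi$ be a fixed spline of degree $N$ that equals one on $[0,\varrho^2]$ and zero on $[4\varrho^2,\infty)$. Since $\pi$ is injective on $\M\cap B(x_a,3\varrho)$,
\begin{equation}\label{e:piece}
(\omega_aT_jf)(x)=\chi(|x-x_a|^2)\,u\big(\Theta(\pi x)\big)\qquad\text{for all }x\in\M .
\end{equation}

Let $n$ exceed the length of every word of degree in $kA$, and take $N>\max\{n,\kappa\}$. Replace $u$ and the $G_l$ by their tensor-product spline quasi-interpolants of degree $N$ and mesh size $\vartheta^{-2}$. For a function $G$ supported in a fixed cube, the quasi-interpolant has $O(\vartheta^{2d})$ terms, coefficients $\lesssim\|G\|_\infty$, and $C^n$ error $\lesssim\vartheta^{-2(N-n)}\|G\|_{C^N}$ \cite{Sch}. Here all these errors are $\lesssim\Lambda^C\vartheta^{-N}$.

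The derivatives of orders $1,\dots,n$ of the $d+1$ maps composed in $u\circ\Theta$ are $\lesssim\Lambda^C$. By the chain rule and the mean value theorem, the replacement changes \eqref{e:piece} by $\lesssim\Lambda^C\vartheta^{-N}$ in $C^{n-1}(\M)$. The number of pieces is polynomial in $\Lambda$, so a large fixed $N$ makes the total error $\lesssim\Lambda^{-k}$.

\emph{Step 3: exact representation.} We use the devices of \cite{ZS}. We have $t^\kappa=\sigma(t)+(-1)^\kappa\sigma(-t)$, and both $t$ and $t^2$ are linear combinations of $(t+i/\kappa)^\kappa$, $0\le i\le\kappa$. Thus the identity and the product of two numbers are computed by fixed networks. By repeating neurons, their weights can be bounded by one. B-splines are combinations of shifts of $t_+^N=\sigma(t)t^{N-\kappa}$. Each modified piece is therefore a network of bounded depth with $O(\vartheta^{2d})$ parameters, bounded by some $B\ge1$ that is polynomial in $\Lambda$. Let $g$ be the sum of these networks.

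Dividing the weights by $B$ and rescaling the biases layer by layer gives, by homogeneity, a network with parameters bounded by one that computes $g/B'$. Here $B'$ is again polynomial in $\Lambda$. Sum $\lceil\vartheta\rceil$ neurons with constant value one, and apply $\sigma$ a bounded number of times until the result exceeds $B'$. One further weight in $(0,1]$ produces the constant $B'$. Multiplying by it recovers $g$. The total size is $\lesssim\vartheta^{2d}(\log\Lambda)^mV(\Lambda)$, as required.
\end{proof}

\subsection{Lower Bounds}
Counting sign patterns is the usual route to lower bounds; see \cite{BHLM}, and \cite{Ach,Sie} for Euclidean $L_p$ norms. We sample the test points from the derivatives of the bumps. The bumps then need not be translates of one another, or even have comparable supports.

\begin{lemma}\label{l:sign}
Let $\phi_1,\dots,\phi_n\in C^\infty(\M)$ have disjoint supports, and let $w_a$ be words of degree in $sA$ with $\|X_{w_a}\phi_a\|_p=1$. For $z\in\{\pm1\}^n$, put $f_z=\sum_az_a\phi_a$. If for each $z$ there is $g_z\in\F(L,S,\infty)$ with $\|f_z-g_z\|_{s,p}\le n^{1/p}/8$, then $n\lesssim S\log S$.
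\end{lemma}

\begin{proof}
For $p<\infty$, draw $x_a$ with density $|X_{w_a}\phi_a|^p$. Call $a$ \emph{wrong} for $z$ if $X_{w_a}g_z(x_a)\,X_{w_a}f_z(x_a)\le0$. At such a point, $|X_{w_a}(f_z-g_z)|\ge|X_{w_a}\phi_a|$. As the supports are disjoint, the expected number of wrong indices is at most $\|f_z-g_z\|_{s,p}^p\le n/8$. For $p=\infty$, draw $x_a$ uniformly from $\{|X_{w_a}\phi_a|>1/2\}$. Then almost surely no index is wrong.

Average over $z$ and apply Markov's inequality. We can fix the points so that at least half of the vectors $z$ have at most $n/4$ wrong indices. By Hoeffding's inequality, a given sign vector $(\operatorname{sgn}X_{w_a}g(x_a))_a$ serves at most $2^ne^{-n/8}$ of these. Hence the $g_z$ produce at least $e^{n/8}/2$ sign vectors.

A network agrees with a polynomial on the set where its activation pattern is fixed. By locality of weak derivatives, their derivatives agree almost everywhere on that set. We may require this at the chosen points for all $g_z$.

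After unused neurons are deleted, there are at most $(CS)^{2S}$ ways to place the nonzero parameters. By Warren's bound \cite{War}, $n'$ polynomials of degree at most $\Delta$ in $S$ variables take at most $(Cn'\Delta)^S$ sign vectors. Once the activation patterns of the earlier layers are fixed at all $x_a$, the at most $nS$ pre-activations of the next layer are polynomials in the parameters, of degree bounded in terms of $L$ and $\kappa$. Once all patterns are fixed, so are the numbers $X_{w_a}g(x_a)$. Therefore
\[
e^{n/8}/2\le(CS)^{2S}(CnS)^{(L+1)S}.
\]
This gives $n\lesssim S\log(nS)$, and hence $n\lesssim S\log S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
We may assume that $\eta$ and $\eps$ are small. Given $\Lambda\ge2$, choose $j$ with $2^{h(j)}\le\Lambda$ and $\Vol_j=V(\Lambda)$. Lemma~\ref{l:chart} gives $n\gtrsim V(\Lambda)$ disjointly supported bumps. Each bump $\phi$ satisfies $\|\phi\|_{k',p}\lesssim\Lambda^{k'}\|\phi\|_p$ for every $k'$. We claim that
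\begin{equation}\label{e:bern}
\|\phi\|_{k,p}\lesssim\Gamma\|\phi\|_{s,p},\qquad\Gamma=\Lambda^{k-s+C\eta}.
\end{equation}
Write $\phi=\sum_{j'}T_{j'}\phi$. If $2^{(1-2C_0\eta)h(j')}\le\Lambda$, apply \eqref{e:dec} with order $s$:
\[
\|T_{j'}\phi\|_{k,p}\lesssim2^{(k-s+C\eta)h(j')}\|\phi\|_{s,p}.
\]
For the other scales, apply it with a large admissible order $k'$:
\[
\|T_{j'}\phi\|_{k,p}\lesssim2^{(k+C\eta-k'(1-C_0\eta))h(j')}\Lambda^{k'}\|\phi\|_p\le2^{(k+C\eta-k'C_0\eta)h(j')}\|\phi\|_p .
\]
Here $C$ does not depend on $k'$, so the last bound is summable for large $k'$. Summing both ranges proves \eqref{e:bern}.

Normalize each bump so that $\max_{\deg w\in sA}\|X_w\phi_a\|_p=1$. Disjointness and \eqref{e:bern} give $\|f_z\|_{k,p}\lesssim\Gamma n^{1/p}$. The class $\F(L,S,\infty)$ is invariant under scalar multiplication. Hence Lemma~\ref{l:sign} applies when $\Lambda$ is chosen to make $\eps\Gamma$ a small constant, and it yields $S\log S\gtrsim V(\Lambda)$. By \eqref{e:V}, this is the asserted bound after renaming $\eta$.

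In the isotropic case, take $n\asymp\Lambda^d$ disjoint translates of a bump of diameter $\Lambda^{-1}$ in one fixed chart. They satisfy \eqref{e:bern} with $\Gamma=\Lambda^{k-s}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:ext}]
An element of the unit ball of the interpolation space splits as $f_0+f_1$ with $\|f_0\|_{s,p}\lesssim t^\gamma$ and $\|f_1\|_{k,p}\lesssim t^{\gamma-1}$. Take $t=\Lambda^{-(k-s)}$ and approximate $f_1$ as in Theorem~\ref{t:up}; its polynomially large norm is absorbed in $B$. The error is $\lesssim t^\gamma$. For the lower bound, the interpolation norm of $f_z$ is $\lesssim\|f_z\|_{s,p}^{1-\gamma}\|f_z\|_{k,p}^\gamma\lesssim\Gamma^\gamma n^{1/p}$.

In the upper bound, only the spline coefficients of the functions $u$ depend on $f$. The approximants therefore lie in a linear space of the stated dimension. Conversely, Lemma~\ref{l:sign} also holds for any linear space of dimension $S$, since such a space produces at most $(Cn)^S$ sign vectors.
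\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:shallow}]
We combine Daniely's harmonic analysis on a product of spheres \cite{Dan} with a rank bound. Let $n=\lfloor(d+1)/2\rfloor$ and $f=\cos(\ell Q_n)$. Write $x=(x',x'',x''')$ with $x',x''\in\R^n$, and put
\[
\rho\omega=(x'+x'')/\sqrt2,\qquad\rho'\omega'=(x'-x'')/\sqrt2,\qquad\omega,\omega'\in\Sp^{n-1}.
\]
Conditionally on $(\rho,\rho',x''')$, the directions $\omega,\omega'$ are independent and uniform. Moreover, $f=F(\omega\cdot\omega')$ with $F(t)=\cos(c+\ell\rho\rho't)$.

Let $\mathcal H_l$ be the spherical harmonics of degree $l$ on $\Sp^{n-1}$. By the Funk--Hecke formula, the projection of $f$ onto $\mathcal H_l\otimes\mathcal H_l$ is a multiple of the identity matrix. A ridge function has the form $G(a\cdot\omega,a'\cdot\omega')$. Its projection is invariant under the stabilizers of $a$ and $a'$, so it is a product of two zonal harmonics and has rank at most one.

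If $\dim\mathcal H_l\ge2N$, a matrix of rank at most $N$ misses at least half of the squared Frobenius norm of a multiple of the identity. This applies to all $l\ge l_0\asymp N^{1/(n-2)}$. The conditional squared error is therefore at least half of the squared distance from $F$ to the polynomials of degree less than $l_0$, for the probability density proportional to $(1-t^2)^{(n-3)/2}$.

Suppose that $\rho\rho'\ge1/4$, which has positive probability, and take $\ell=Cl_0$ with $C$ large. Then $F$ has at least $2l_0$ full periods in $[-1/2,1/2]$. A polynomial of degree less than $l_0$ does not change sign on at least half of these periods, and on each of those it misses a half-wave of $F$. Hence the $L_2$ error is $\gtrsim1$. By \eqref{e:cos}, $\eps\gtrsim\ell^{-k}\asymp N^{-k/(n-2)}$. Since $n-2=\lfloor(d-3)/2\rfloor$, the theorem follows.
\end{proof}

\subsection{Korobov Spaces}\label{s:kor}
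\begin{proof}[Proof of Corollary~\ref{c:kor}]
\emph{The hypotheses.} The following Noetherian argument is in the spirit of Stein and Street \cite{SS}. Let $Z_I=[Z_{i_1},[Z_{i_2},\dots]]$ range over the iterated commutators, with $\deg I\in\N_0^d$ counting letters. Let $\mathcal O_x$ be the ring of analytic germs at $x$. The ring $\mathcal O_x[\delta_1,\dots,\delta_d]$ is Noetherian. Hence the module generated by all $\delta^{\deg I}Z_I$ is generated by those of length at most some $\ell_x$.

Comparing coefficients in $\delta$, we find a neighborhood of $x$ on which each $Z_J$ of length $\ell_x+1$ is an analytic combination of commutators of length at most $\ell_x$ and degree at most $\deg J$. Bracketing with the $Z_i$ extends this to all longer $J$ on the same neighborhood. By compactness, a smooth partition of unity and the Jacobi identity, the commutators up to some fixed length satisfy (H1) and (H2). Take them as the $X_i$, with $A=[0,1]^d$. Expanding commutators shows that $\X^k_p=\K^k_p$ for integers $k$, with equivalent norms.

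\emph{The volume.} Here $h(j)=|j|$. The integrand in \eqref{e:vol} is at most $2^{|j|}|\det(Z_1,\dots,Z_d)|^{-1}$, and it is also $\lesssim2^{C|j|}$. Take the geometric mean of these bounds with weights $\gamma$ and $1-\gamma$, where $\gamma$ is close to one. This gives $V(\Lambda)\lesssim\Lambda^{1+\eta}$. Conversely, if $j=(l,\dots,l)$, then all $|Y_i|\lesssim2^{-l}$, so $\Vol_j\gtrsim2^{|j|}$ and $V(\Lambda)\gtrsim\Lambda$. Theorems~\ref{t:up} and~\ref{t:low} now give the rates.

\emph{Existence.} By Whitney's theorem \cite{Whi}, $\M$ is diffeomorphic to an analytic submanifold of a Euclidean space. On it, analytic vector fields are dense among smooth ones, and finitely many of them, $U_1,\dots,U_n$, span every tangent space. For $d=1$, take a nonvanishing analytic field. For $d\ge2$, bracket generating pairs exist \cite{Lob}, and the condition is open by compactness. So there is an analytic bracket generating tuple $Z_1^0,\dots,Z_d^0$.

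Put $Z_i=Z_i^0+\sum_lg_{il}U_l$ with independent standard Gaussians $g_{il}$. At each point, the matrix $(Z_1,\dots,Z_d)$ has a density at most $Ce^{-c|\cdot|^2}$, with constants independent of the point. The absolute determinant of a standard Gaussian matrix is a product of independent chi variables, so it has finite negative moments of every order $\gamma<1$. By Fubini's theorem, the integrability hypothesis holds almost surely. With positive probability, the $g_{il}$ are also small enough to preserve bracket generation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sph}]
(i) Take for the $X_i$ all $D_{ab}$ with $a<b$, with degree $e_{a+1}+\dots+e_b$. Up to sign, $D_{ab}$ is the iterated commutator of $Z_{a+1},\dots,Z_b$. These fields span, and the only nonzero brackets are $[D_{ab},D_{bc}]=D_{ac}$ for distinct $a,b,c$. This gives (H1) and (H2).

Each column of the constraint matrix of $P$ consists of consecutive ones. Such a matrix is totally unimodular \cite{Schr}, so every integer is admissible. A triangular minor shows that $|\det(Z_1,\dots,Z_d)|=|x_1\cdots x_{d-1}|$, which has the required integrability. Finally, every product of $s$ fields $D_{ab}$ has degree in $[0,s]^d$, which gives the embedding.

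(ii) We show by induction on $|w|$ that $Z_wu\in H^2$ whenever each letter occurs at most $k$ times in $w$. The induction hypothesis, or the assumption if $w$ is empty, gives $Z_wu\in H^1$. Rotations commute with $\Delta$, so
\[
-\Delta Z_wu=Z_wF-\sum(Z_{w'}U)(Z_{w''}u)\in L_2,
\]
where the sum runs over complementary subwords. Elliptic regularity completes the induction.

(iii) Give $D_{ab}$ the degree $e_a+e_b$, with $e_0=0$. Then (H1) and (H2) hold, and $P$ is a fractional matching polytope, whose vertices are half-integral \cite{Schr}.

Let $\delta=\operatorname{diag}(\delta_0,\dots,\delta_d)$ with $\delta_0=1$ and $\delta_a=2^{-j_a}$. The dual metric is $|\delta x|^2|\delta\xi|^2-(\delta x\cdot\delta\xi)^2$. Its matrix has adjugate $(\det\delta)^2|\delta x|^{2d-2}xx^T$, so
\[
\Vol_j=2^{|j|}\int_{\Sp^d}|\delta x|^{-(d-1)}\,d\mu .
\]
By symmetry, assume $j_1\le\dots\le j_d$. Then
\[
|\delta x|^{d-1}\ge\prod_{a=0}^{d-2}\delta_a|x_a|\ge2^{-(d-2)|j|/d}\,|x_0\cdots x_{d-2}|.
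\]
The geometric mean argument above gives $\Vol_j\lesssim2^{(2-2/d+\eta)|j|}$. For $j=(l,\dots,l)$, the region $|x_0|\le2^{-l}$ contributes $\gtrsim2^{(2d-2)l}$, which gives the matching lower bound.
\end{proof}

\appendix
\section{Auxiliary Lemmas and Proofs}
Let $\Y(x):\R^q\to T_x\M$ be the linear map with columns $Y_i(x)$, and recall that $E(u,x)=\exp(u\cdot Y)x$.

\begin{lemma}\label{l:flow}
There is $r_0>0$, independent of $j$, such that for $|u|\le r_0$,
\[
\Y(E)=D_xE\;\Y(x)H(u,x),\qquad D_uE=D_xE\;\Y(x)K(u,x).
\]
The $q\times q$ matrices $H,K$ and their inverses are uniform, and they equal $I$ at $u=0$.
\end{lemma}

\begin{proof}
The $Y_i$ are uniform, and by (H2) the bracket $[Y_i,Y_l]$ is a uniform combination of the $Y_n$. Thus $[u\cdot Y,\Y]=\Y C(u,\cdot)$, with $C$ uniform and linear in $u$. Let $\phi_t=\exp(t\,u\cdot Y)$. The matrix $M_t=(D\phi_t)^{-1}\Y(\phi_tx)$ satisfies $M_t'=M_tC(u,\phi_tx)$. Hence $M_t=\Y(x)H_t$, where $H_t$ solves the same equation with $H_0=I$. By variation of constants, $D_uE=D\phi_1\int_0^1M_t\,dt$. Take $H=H_1$ and $K=\int_0^1H_t\,dt$, and choose $r_0$ small.
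\end{proof}

By compactness, fix $\varrho>0$ such that, for each $x$, the orthogonal projection onto $T_x\M$ is a chart on $\M\cap B(x,3\varrho)$ with uniform inverse. Here $B$ denotes a ball in $\R^D$. The next lemma is a version of the scaling charts of \cite{NSW,St1}. Its triangular form, reminiscent of privileged coordinates \cite{Bel}, is what allows a network to invert the chart.

\begin{lemma}\label{l:chart}
There is $r>0$ such that the following holds at every scale $j$.
\begin{enumerate}[(i)]
\item For each $x\in\M$ there is a chart $\Psi:(-r,r)^d\to\M\cap B(x,\varrho)$ with $\Psi(0)=x$, in which the $Y_i$ are uniform and $\mathsf g_j$ is uniformly equivalent to the Euclidean metric. It has the form
\begin{equation}\label{e:tri}
(\pi\Psi(v))_l=\lambda_lv_l+G_l(v_1,\dots,v_{l-1}),\qquad1\le l\le d .
\end{equation}
Here $\pi$ is the orthogonal projection onto $T_x\M$ in suitable orthonormal coordinates centered at $x$, $2^{-C|j|}\lesssim\lambda_l\lesssim1$, and the $G_l$ are uniform functions on $\R^{l-1}$ supported in a fixed cube.
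\item There are $O(\Vol_j)$ centers $x_a$ and a partition of unity $\{\omega_a\}$, with $\omega_a$ supported in the image of $(-r/2,r/2)^d$ under the chart at $x_a$, such that $|Y_w\omega_a|\lesssim1$ for every $w$.
\item There are $\gtrsim\Vol_j$ nonzero smooth functions $\phi_a$ with disjoint supports such that $\|Y_w\phi_a\|_p\lesssim\|\phi_a\|_p$ for every $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A constant orthogonal recombination of the $Y_i$ changes neither $\mathsf g_j$ nor the validity of Lemma~\ref{l:flow}. By the singular value decomposition we may therefore assume that $\Y(x)=(\Sigma,0)$, with $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$. The bounds on $\lambda_l$ follow from (H1).

Work in the chart $\pi$, and put $\Phi(v)=\pi E((v,0),x)$ for small $v\in\R^d$. Let $J=D_xE$, and let $K_0$ be the upper left $d\times d$ block of $K$. Lemma~\ref{l:flow} gives
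\[
D\Phi=J\Sigma K_0,\qquad(D\Phi)^{-1}\Y(\Phi)=K_0^{-1}(I,0)H .
\]
The second matrix is uniform and equals $(I,0)$ at $v=0$. This proves the assertions about the $Y_i$ and $\mathsf g_j$.

Since $J(0)=I$, near zero we can factor $J=\mathsf L\mathsf U$ with uniform factors, where $\mathsf L$ is unit lower triangular and $\mathsf U$ is upper triangular. As the $\lambda_l$ decrease, $\Sigma^{-1}\mathsf U\Sigma$ is uniform. Hence
\[
D\Phi=\mathsf L\Sigma\mathsf B,\qquad\mathsf B\text{ uniform},\quad\mathsf B(0)=I .
\]
This form, and the assertions already proved, survive any uniform change of variables tangent to the identity at $0$.

Suppose that the first $l-1$ components of $\Phi$ have the form \eqref{e:tri}. Then $(\Sigma\mathsf B)_{ab}=(\mathsf L^{-1}D\Phi)_{ab}=0$ for $a<l\le b$. Consequently $\partial_b\Phi_l=\lambda_l\mathsf B_{lb}$ for $b\ge l$. Put $G_l=\Phi_l(v_1,\dots,v_{l-1},0,\dots,0)$. Then
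\[
v_l':=\frac{\Phi_l-G_l}{\lambda_l}=\sum_{b\ge l}v_b\int_0^1\mathsf B_{lb}(v_1,\dots,v_{l-1},tv_l,\dots,tv_d)\,dt
\]
is uniform and equals $v_l+O(|v|^2)$. By the inverse function theorem we may replace $v_l$ by $v_l'$ on a cube of fixed size. After $d$ steps we obtain \eqref{e:tri}, which also shows that the map is injective. Finally, cut off the $G_l$ and decrease $r$.

(ii) and (iii). By (i), $\mathsf g_j$-balls of small radius $\rho$ lie in the charts and have $\mathsf g_j$-volume $\asymp\rho^d$. Fix such a $\rho$ and a maximal $\rho$-separated set $\{x_a\}$. It has $\asymp\Vol_j$ points.

Transport a fixed Euclidean bump by the chart at $x_a$. We obtain $\phi_a\ge0$, equal to one on the ball of radius $\rho$ and supported in the ball of radius $C\rho$. For small $\rho$, volume comparison shows that each support meets boundedly many others. Then $\omega_a=\phi_a/\sum_b\phi_b$ satisfies (ii), and a fixed proportion of the $\phi_a$ have disjoint supports. The norm bound in (iii) holds because the Jacobian of $\Psi$ with respect to $\mu$ is $\asymp\lambda_1\cdots\lambda_d$ throughout the chart.
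\end{proof}

\end{document}
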